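# A SHORT PROOF THAT POLYA TREES CHARGE RELATIVE ENTROPY NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Lavine's theorem on the relative entropy support of Polya tree priors. The tree may be built on any generating sequence of binary partitions. It is assumed to be centered at a probability measure $\lambda$, and the reciprocals of the smallest parameters on its levels are assumed summable. Then every relative entropy neighborhood of every distribution with finite entropy relative to $\lambda$ has positive prior mass. The proof writes the relative entropy as one series of independent nonnegative terms and bounds its tail by one Beta moment. It is also shown that the entropy condition is necessary for these trees, and that on the whole line no prior has the property for all densities of finite differential entropy.

*Key words and phrases.* Chain rule, consistency, Kullback–Leibler support, Polya trees.

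**1. Introduction.** A Polya tree builds a random probability measure by splitting mass repeatedly in independent Beta proportions; see Ferguson (1974), Mauldin, Sudderth and Williams (1992) and Lavine (1992). Much of its appeal as a prior rests on Theorem 2 of Lavine (1994), according to which a single tree can charge all relative entropy neighborhoods of all densities with finite entropy. This note gives a simpler proof of that theorem. The remainder of this section fixes notation and proves the one identity that is needed. Section 2 discusses earlier proofs and gives the present one. Section 3 shows that entropy has to be measured relative to the center of the tree.

Write $E^m$ for the binary words of length $m$ and $E^*$ for all finite binary words, including the empty word $\emptyset$. Let $(\Omega,\lambda)$ be a probability space whose $\sigma$-field is generated by *cells* $B_\varepsilon$, $\varepsilon\in E^*$, where $B_\emptyset=\Omega$ and each $B_\varepsilon$ is the disjoint union of $B_{\varepsilon0}$ and $B_{\varepsilon1}$. We assume that $\lambda(B_\varepsilon)>0$ for all $\varepsilon$; null cells are dealt with in Remark 1. Densities are with respect to $\lambda$ unless stated otherwise.

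DEFINITION 1. A random probability measure $\mathcal P$ is a *Polya tree* with parameters $\alpha_\varepsilon>0$ if

$$\mathcal P(B_{\varepsilon0})=Y_\varepsilon\,\mathcal P(B_\varepsilon),\qquad \mathcal P(B_{\varepsilon1})=(1-Y_\varepsilon)\,\mathcal P(B_\varepsilon),\qquad \varepsilon\in E^*,$$

for independent variables $Y_\varepsilon\sim\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$. It is *centered at* $\lambda$ if $\mathbb E[Y_\varepsilon]=\lambda(B_{\varepsilon0}\mid B_\varepsilon)$ for all $\varepsilon$, so that $\mathbb E[\mathcal P(B_\varepsilon)]=\lambda(B_\varepsilon)$.

The relative entropy $D(F,G)$ equals $\int\log(dF/dG)\,dF$ if $F\ll G$ and is infinite otherwise. Put $N_\delta(F)=\{G\colon D(F,G)<\delta\}$. For two Bernoulli distributions the relative entropy is

$$d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ \ge\ 0,\qquad 0\le x\le1,\quad 0<y<1,$$

with $0\log0=0$. The following lemma says that relative entropy is the sum of the contributions of the individual splits. It combines two classical facts of information theory, the chain rule [see Cover and Thomas (1991)] and approximation by finite partitions. A proof is included for completeness.

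LEMMA 1. *If $F$ and $G$ have densities $f$ and $g$, and $G$ gives every cell positive mass, then*

$$D(F,G)=\sum_{\varepsilon\in E^*}F(B_\varepsilon)\,d\big(F(B_{\varepsilon0}\mid B_\varepsilon),\,G(B_{\varepsilon0}\mid B_\varepsilon)\big),\tag{1}$$

*where terms with $F(B_\varepsilon)=0$ are zero.*

PROOF. The terms with $\varepsilon$ of length less than $m$ telescope to

$$D_m(F,G)=\sum_{\varepsilon\in E^m}F(B_\varepsilon)\log\frac{F(B_\varepsilon)}{G(B_\varepsilon)},$$

which is at most $D(F,G)$ by Jensen's inequality on each cell.

For the reverse inequality, let $f_m$ and $g_m$ be the averages of $f$ and $g$ over the cells of level $m$. They converge to $f$ and $g$ in $L^1(\lambda)$, because averaging is a contraction and step functions on cells are dense. Hence they converge almost everywhere along a subsequence. The function

$$\phi(s,t)=s\log(s/t)-s+t=\sup_{u\in\mathbb R}\{us-(e^u-1)t\},$$

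with boundary values given by the supremum, is nonnegative and lower semicontinuous on $[0,\infty)^2$. Fatou's lemma along the subsequence gives

$$D(F,G)=\int\phi(f,g)\,d\lambda\le\lim_m\int\phi(f_m,g_m)\,d\lambda=\lim_m D_m(F,G).\qquad\square$$

**2. Relative entropy neighborhoods.** A prior that charges every $N_\delta(F_*)$ has a weakly consistent posterior at $F_*$ [Schwartz (1965)]. Lavine (1994) verifies this condition for Polya trees whose parameters grow sufficiently fast, supposing that the tree has a density. Barron, Schervish and Wasserman (1999) also verify it in their study of Hellinger consistency. For trees with a common parameter $a_m$ on level $m$, Ghosal, Ghosh and Ramamoorthi (1999) show that $\sum a_m^{-1/2}<\infty$ suffices, and Ghosal and van der Vaart (2017, Chapter 7) require only $\sum a_m^{-1}<\infty$. The growth condition below is therefore not new.

The proofs known to us separate the contribution of $F_*$ from that of $\mathcal P$. Lavine subtracts one integrated series of logarithms from another and bounds the random series by maxima over levels. The textbook argument, as we recall it, has three parts: it approximates the true density by a histogram, matches the top of the tree to that histogram, and controls the logarithm of the remaining infinite product. In both arguments one has to integrate and estimate a random series with terms of both signs.

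The simplification is to keep the two contributions together at each split. By (1), $D(F_*,\mathcal P)$ is then a sum of independent *nonnegative* variables, each of which can be arbitrarily small. Sums and expectations may be interchanged freely, a one-sided bound on a mean suffices, and each $Y_\varepsilon$ can be treated by itself. There is no need to show that the random density is positive or that its logarithm is a convergent series.

Several ingredients come from earlier work. The final division into finitely many terms and an independent tail is Lavine's, the later proofs also bound tails by moments, and the $L^2$ construction of the density goes back to Kraft (1964). Watson, Nieto-Barajas and Holmes (2014) expand $D(\lambda,\mathcal P)$ over a finite tree and compute its mean. We also recall expansions of entropy over the tree in Corrêa, Stern and Stern (2025).

THEOREM 1. *Let the positive numbers $\alpha_\varepsilon$ satisfy*

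$$\frac{\alpha_{\varepsilon0}}{\alpha_{\varepsilon0}+\alpha_{\varepsilon1}}=\lambda(B_{\varepsilon0}\mid B_\varepsilon)\quad\text{for all }\varepsilon,\qquad\sum_{m=1}^\infty\frac1{a_m}<\infty,\tag{2}$$

*where $a_m=\min_{\varepsilon\in E^m}\alpha_\varepsilon$. Then a Polya tree $\mathcal P$ with these parameters exists and almost surely has a density. Its law $\mu$ satisfies $\mu(N_\delta(F_*))>0$ for every $\delta>0$ and every $F_*$ with $D(F_*,\lambda)<\infty$.*

PROOF. Take independent $Y_\varepsilon\sim\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$, and put $W_{\varepsilon0}=Y_\varepsilon/\mathbb E[Y_\varepsilon]$ and $W_{\varepsilon1}=(1-Y_\varepsilon)/\mathbb E[1-Y_\varepsilon]$. If $W$ is a $\mathrm{Beta}(\alpha,\beta)$ variable divided by its mean, then

$$\mathbb E[W^2]=\frac{\alpha+1}{\alpha}\,\frac{\alpha+\beta}{\alpha+\beta+1}\le1+\frac1\alpha,\qquad
\mathbb E[W^{-1}]=\frac{\alpha}{\alpha-1}\,\frac{\alpha+\beta-1}{\alpha+\beta}\le1+\frac2\alpha,\tag{3}$$

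the second for $\alpha\ge2$.

*The density.* Let $p_m$ equal $\prod_{j=1}^mW_{\varepsilon_1\cdots\varepsilon_j}$ on $B_{\varepsilon_1\cdots\varepsilon_m}$. For $n\ge m$, averaging $p_n$ over the cells of level $m$ gives $p_m$, so $\|p_n-p_m\|^2=\|p_n\|^2-\|p_m\|^2$ in $L^2(\lambda)$. By independence and (3), the increasing sequence $\|p_m\|^2$ has means bounded by $\prod_j(1+1/a_j)<\infty$. Thus $p_m$ is almost surely Cauchy in $L^2(\lambda)$. Its limit is a density that gives the cells the masses prescribed by Definition 1.

*The neighborhoods.* Let $x_\varepsilon=F_*(B_{\varepsilon0}\mid B_\varepsilon)$, chosen arbitrarily in $[0,1]$ if $F_*(B_\varepsilon)=0$, and put

$$Z_\varepsilon=F_*(B_\varepsilon)\,d(x_\varepsilon,Y_\varepsilon),\qquad z_\varepsilon=F_*(B_\varepsilon)\,d(x_\varepsilon,\mathbb E[Y_\varepsilon]).$$

The $Z_\varepsilon$ are independent and nonnegative. By Lemma 1,

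$$\sum_\varepsilon Z_\varepsilon=D(F_*,\mathcal P),\qquad\sum_\varepsilon z_\varepsilon=D(F_*,\lambda)<\infty.$$

The definition of $d$ gives

$$Z_\varepsilon=z_\varepsilon-F_*(B_{\varepsilon0})\log W_{\varepsilon0}-F_*(B_{\varepsilon1})\log W_{\varepsilon1}.$$

For all large $m$ we have $a_{m+1}\ge2$, so (3) and the inequality $-\log w\le w^{-1}-1$ yield

$$\sum_{\varepsilon\in E^m}\mathbb E[Z_\varepsilon]\le\sum_{\varepsilon\in E^m}z_\varepsilon+\frac2{a_{m+1}}.$$

The right side is summable in $m$. Hence, for some $M$, the tail $R=\sum_{m\ge M}\sum_{\varepsilon\in E^m}Z_\varepsilon$ has mean less than $\delta/2$, and so $\Pr[R<\delta/2]>0$.

Each of the other $2^M-1$ terms is less than $\delta/2^{M+1}$ with positive probability. Indeed, $Y_\varepsilon$ has a positive density on $(0,1)$, and $d(x,y)\to0$ as $y\to x$ for every $x\in[0,1]$. These events and $\{R<\delta/2\}$ are independent, and on their intersection $D(F_*,\mathcal P)<\delta$. □

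REMARK 1. If some cells are $\lambda$-null, discard them; their union is null for every distribution with a density. Where a cell has only one surviving child, let $Y_\varepsilon$ be the constant $\lambda(B_{\varepsilon0}\mid B_\varepsilon)\in\{0,1\}$, as Lavine's definition allows. Such a split contributes a factor 1 to $p_m$ and nothing to (1). Both proofs then apply as written, with (2) imposed only on the remaining splits and $a_m=\infty$ on a level that has none.

REMARK 2. The first condition in (2) fixes only the ratios $\alpha_{\varepsilon0}/\alpha_{\varepsilon1}$. One can therefore always arrange that $a_m\ge m^2$, without reference to $F_*$. To obtain Theorem 2 of Lavine (1994), let $\Omega$ have Lebesgue measure $V\in(0,\infty)$ and let $\lambda$ be normalized Lebesgue measure. If $F_*$ has Lebesgue density $f_*$, then

$$D(F_*,\lambda)=\int f_*\log f_*\,d\theta+\log V,$$

so one prior serves for all densities with finite entropy. The finiteness of $V$ is implicit in Lavine's proof, which conditions Lebesgue measure on $\Omega$. Theorem 2(ii) below shows that it cannot be dropped.

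REMARK 3. The same variables give the concentration result in Theorem 1 of Lavine (1994), with $\lambda$ as the target distribution. Let $T=\sum_{\varepsilon\ne\emptyset}|W_\varepsilon-1|$. Then $1-T\le p_m\le e^T$ for all $m$, and the limiting density $p$ obeys the same bounds almost everywhere. Thus, for $k>0$, we have $\operatorname{ess\,sup}|\log p|<k$ whenever $T<1-e^{-k}$. By (3), $\mathbb E[T]\le\sum_{\varepsilon\ne\emptyset}\alpha_\varepsilon^{-1/2}$, which can be made as small as desired while keeping (2). By Markov's inequality, the probability that $T<1-e^{-k}$ can then be made arbitrarily close to 1.

EXAMPLE 1. Let $\alpha_\varepsilon=m^2$ for $\varepsilon\in E^m$. With the dyadic intervals of $[0,1)$ as cells, Theorem 1 covers every density on $[0,1)$ with finite entropy. With cells cut at the dyadic quantiles of the standard Cauchy distribution, it covers every Lebesgue density on $\mathbb R$ for which $\int f_*|\log f_*|\,d\theta$ and $\int f_*(\theta)\log(1+\theta^2)\,d\theta$ are finite.

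**3. Necessity of the entropy condition.** This section is not needed for the proof above. The next theorem says that Theorem 1 finds all the distributions whose neighborhoods are charged by its prior. It also says that, on the whole line, finite differential entropy is not a sufficient hypothesis for any prior.

THEOREM 2. (i) *For the prior of Theorem 1, if $\mu(N_\delta(F_*))>0$ for some $\delta\in(0,\infty)$, then $D(F_*,\lambda)<\infty$.*

(ii) *For every random probability measure $\mathcal P$ on $\mathbb R$, there is a distribution $F_*$ with a bounded Lebesgue density $f_*$ such that $\int f_*|\log f_*|\,d\theta<\infty$ and $D(F_*,\mathcal P)=\infty$ almost surely.*

PROOF. (i) Let $A$ be the event $D(F_*,\mathcal P)<\delta$, and let $c=\Pr[A]>0$. Almost surely on $A$ we have $F_*\ll\mathcal P\ll\lambda$, so $F_*$ has a density. For every cell $B$, centering gives $\lambda(B)\ge c\,\mathbb E[\mathcal P(B)\mid A]$. By Jensen's inequality,

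$$\log\lambda(B)\ge\log c+\mathbb E[\log\mathcal P(B)\mid A].$$

Multiplying by $F_*(B)$ and summing over the cells of level $m$, we obtain

$$D_m(F_*,\lambda)\le\mathbb E[D_m(F_*,\mathcal P)\mid A]-\log c\le\delta-\log c.$$

By Lemma 1 the left side increases to $D(F_*,\lambda)$.

(ii) The mean mass of $[n,n+1)$ tends to zero as $n\to\infty$. Choose disjoint unit intervals $I_1,I_2,\dots$ with $\mathbb E[\mathcal P(I_k)]\le2^{-k}\exp(-2^k)$. Then $S=1+\sum_k\exp(2^k)\mathcal P(I_k)$ has finite mean and so is almost surely finite. Let $f_*$ equal $2^{-k}$ on $I_k$ and zero elsewhere, so that $\int f_*|\log f_*|\,d\theta=2\log2$. Jensen's inequality on each $I_k$ gives, almost surely,

$$D(F_*,\mathcal P)\ge\sum_{k=1}^\infty2^{-k}\log\frac{2^{-k}}{\mathcal P(I_k)}\ge\sum_{k=1}^\infty2^{-k}\big(2^k-k\log2-\log S\big)=\infty.\qquad\square$$

## REFERENCES

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

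CORRÊA, F., STERN, R. B. and STERN, J. M. (2025). Kullback–Leibler consistency of $p$-dimensional Pólya tree posteriors and differential entropy estimation. Preprint.

COVER, T. M. and THOMAS, J. A. (1991). *Elements of Information Theory*. Wiley, New York.

FERGUSON, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2** 615–629.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

KRAFT, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1** 385–388.

LAVINE, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

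LAVINE, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22** 1161–1176.

MAULDIN, R. D., SUDDERTH, W. D. and WILLIAMS, S. C. (1992). Polya trees and random distributions. *Ann. Statist.* **20** 1203–1221.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

WATSON, J., NIETO-BARAJAS, L. and HOLMES, C. (2014). Characterising variation of nonparametric random probability measures using the Kullback–Leibler divergence. arXiv:1411.6578.
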